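# Warp-Invariant Smoothing: Input-Independent DTW Certificates for Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustness guarantee for a time-series anomaly detector should cover changes of timing as well as changes of value. Liu, Alpcan, Leckie and Erfani proposed such a guarantee under *Dynamic Time Warping* (DTW) by converting the $\ell_2$ certificate of Gaussian smoothing. Their radius shrinks as the input fluctuates, and it vanishes once the envelope slack reaches the $\ell_2$ radius. We remove this dependence on the input. We construct a *warp-invariant smoothing distribution* under which the same percentile condition certifies a DTW radius proportional to the noise scale. The radius does not depend on the shape of the input, its length, the number of channels or the warping window. Measured in DTW, the worst-case noise is within an absolute constant of Gaussian noise. At each fixed percentile margin, no smoothing distribution improves this trade-off by more than a constant factor. For Gaussian smoothing itself, we show that the earlier closed-form radius can be too large, and we replace it by the optimal valid radius. The results are theoretical, and the constants are not optimized.

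## 1 Introduction

Anomaly detectors monitor patients, payments and networks, where a missed or fabricated alarm is costly. An attacker can alter both the values of a signal and the moments at which they occur. DTW models this ability, and attacks constrained in DTW are effective against deep time-series models [2].

Liu et al. [1] gave the first certificate for this threat model, and to our knowledge it is still the only one. They obtain an $\ell_2$ radius $r$ from percentile smoothing with Gaussian noise of scale $\sigma$. Their main theorem converts it into the DTW radius
$$
e_{\mathrm{env}}=\begin{cases}0,& r\le R,\\ \sqrt{M^2+r^2-R^2}-M,& r>R,\end{cases}\tag{1}
$$
where $R$ and $M$ are the total and the largest slack of the Keogh envelope of the input. For a fluctuating input with $T$ time steps and $C$ channels, $R$ grows like $\sqrt{TC}$, so the radius is zero.

A sharper conversion helps only to a point. A warp of zero cost can move a series with values in $[0,1]$ by about $\sqrt{TC}$ in $\ell_2$. We therefore change the noise. We resample the input according to a *clock* that advances only when the signal moves. Repeating an entry then has no effect on the output distribution. Since DTW is an $\ell_2$ distance between series with repeated entries, an $\ell_2$ guarantee that holds at every length becomes a DTW guarantee without loss.

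The difficulty is to find a clock that is stable in $\ell_2$. Arc length is not: an oscillation of $\ell_2$ norm one can add about $\sqrt T$ to it. We build a stable clock from hysteresis operators.

Our contributions are the following.

- **An input-independent certificate (Theorem 3.4).** Under the percentile condition of [1], with the median and percentile margin $\tau/2$, we certify the radius $(\sigma/100)\arcsin\tau$. This holds for every base detector and input, and for unconstrained DTW. The noise level is at most $\sqrt{20}\,\sigma$.
- **Optimality (Theorem 3.5).** At noise level $\nu$, no smoothing distribution certifies an input-independent radius above $8\tau\nu/\sqrt{1-\tau}$.
- **The optimal radius for Gaussian smoothing (Proposition 3.6).** We identify the largest radius that follows from the hypothesis of [1] and compute it to any accuracy. Section 4 gives a counterexample to (1).

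## 2 Related Work

**Certified Robustness.** Cohen et al. [3] proved the tight $\ell_2$ certificate for Gaussian smoothing. Chiang et al. [4] extended it to percentiles of real-valued scores. Deriving certificates from divergences between smoothing distributions is also standard [5], and we use this principle with the Hellinger affinity.

**Certificates for Sequences.** Smoothing has been applied to forecasting [6] and to transformations of time series [7]. Huang et al. [8] certify edit distance on discrete sequences by random deletion. These works do not certify a DTW ball, which permits many free repetitions together with a change to every value. The closest work is [1], which relies on the Keogh lower bound [9].

**Warp-Invariant Constructions.** The description of DTW by repeated entries is standard; see [10]. Driemel and Silvestri [11] hash a curve by snapping it to a randomly shifted grid and deleting consecutive duplicates. Their hash is warp-invariant, and it is the closest precursor of our distribution. Its failure probability is controlled by the *sum* of the aligned differences. Used for smoothing with grid side $\sigma$, that bound gives a radius of order $\sigma/\sqrt{TC}$ for the DTW of [1]. We remove the factor $\sqrt{TC}$.

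Our clock uses the play operator of hysteresis theory [12]. Łochowski and Ghomrasni [13] relate this operator to truncated variation, and Gaucher [14] uses truncated variation to build a continuous substitute for arc length. Averaging over directions follows the idea of Crofton's formula. The new ingredients here are a length-independent $\ell_2$ sensitivity bound for the clock and the coupling that exploits it.

## 3 Warp-Invariant Certified Defense in Time-Series Anomaly Detection

### 3.1 Problem Setup

**Distance Metrics.** An input is $x=(x_1,\dots,x_T)$ with $x_t\in\mathbb R^C$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^C$, and $\|x\|^2=\sum_t|x_t|^2$. A warping path runs from $(1,1)$ to $(T,T)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. Then
$$
\mathrm{DTW}(x,x')^2=\min_{\text{paths }\mathcal P}\ \sum_{(i,j)\in\mathcal P}|x_i-x'_j|^2 .
$$
Restricting paths to $|i-j|\le w$ gives $\mathrm{DTW}_w$, and $\mathrm{DTW}\le\mathrm{DTW}_w\le\|x-x'\|$. (The text of [1] gives a path exactly $T$ pairs, which would allow only the diagonal. We use the standard definition.)

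**Smoothed Detector.** A *kernel* $K$ assigns to each $x$ a random series $Z_x\in\mathbb R^{T\times C}$. Given a measurable, possibly randomized score $f$ and a threshold $\gamma$, define
$$
h_p(x)=\sup\{u:\mathbb P[f(Z_x)\le u]\le p\},\qquad d(x)=\mathbb 1[h_p(x)>\gamma].
$$
The *noise level* of $K$ is
$$
\nu(K)=\sup_x\Big(\frac{\mathbb E\,\mathrm{DTW}(x,Z_x)^2}{TC}\Big)^{1/2}.
$$
The Gaussian kernel $Z_x\sim\mathcal N(x,\sigma^2I)$ has noise level exactly $\sigma$, attained at constant inputs.

**Threat Model and Goal.** The attacker knows the detector and may choose any $x'$ with $\mathrm{DTW}(x,x')\le e$. We want to guarantee $d(x')=d(x)$. As in [1], the defender knows percentiles $0<\underline p<p<\overline p<1$ such that
$$
h_{\underline p}(x)>\gamma\ \text{ if } d(x)=1,\qquad h_{\overline p}(x)\le\gamma\ \text{ if } d(x)=0.\tag{H}
$$
Let $q=\underline p$ in the first case and $q=\overline p$ in the second. For the Gaussian kernel, (H) gives $d(x')=d(x)$ whenever $\|x-x'\|\le r$, where $r=\sigma|\Phi^{-1}(q)-\Phi^{-1}(p)|$ [4].

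The slacks in (1) are $R=\|\Delta\|$ and $M=\max_t|\Delta_t|$, where $\Delta_{t,k}=\max_{|s-t|\le w}|x_{s,k}-x_{t,k}|$.

### 3.2 Theoretical Analysis of Warp-Invariant Smoothing

We first construct the clock, then the kernel, and then derive the certificate.

**A Stable Clock.** Fix a finite family $\Theta\subset\{\pm1\}^C$ whose coordinates are unbiased and four-wise independent under uniform sampling. Such families of size $O(C^2)$ exist [15], and for every $v\in\mathbb R^C$ they satisfy
$$
\mathbb E_\theta\langle\theta,v\rangle^2=|v|^2,\qquad \mathbb E_\theta\langle\theta,v\rangle^4\le3|v|^4.\tag{2}
$$
Let $x$ have any length $m$. For $\theta\in\Theta$ and $c\in(0,1)$, put $\xi_t=\langle\theta,x_t\rangle$. The *play* of width $c$ is
$$
y_1=\xi_1,\qquad y_t=\operatorname{median}(\xi_t-c,\ y_{t-1},\ \xi_t+c).
$$
It moves as little as possible while staying within $c$ of $\xi_t$. The clock of $x$ is
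$$
\omega_t=\mathbb E_\theta\int_0^1|y_t-y_{t-1}|\,dc,\qquad S_1=0,\qquad S_t=\omega_2+\dots+\omega_t .
$$

**Lemma 3.1.** *We have $\omega_t\le|x_t-x_{t-1}|$. For $s<t$, we have $S_t-S_s\ge\frac17\min\{|x_t-x_s|^2,9\}$.*

*Proof.* Since $|y_{t-1}-\xi_{t-1}|\le c$, we have $|y_t-y_{t-1}|=(|\xi_t-y_{t-1}|-c)_+\le|\xi_t-\xi_{t-1}|$. With (2), this gives the first claim.

For the second, let $X=\langle\theta,x_t-x_s\rangle$. Then $|y_t-y_s|\ge(|X|-2c)_+$. Using $u-2\le u^2/8$,
$$
\int_0^1(|X|-2c)_+\,dc=\frac{X^2-(|X|-2)_+^2}{4}\ge\frac{X^2}{4}-\frac{X^4}{256}.
$$
If $|x_t-x_s|\le3$, then by (2) the average of the right side is at least $\frac{37}{256}|x_t-x_s|^2\ge\frac17|x_t-x_s|^2$. Otherwise, shrink $x_t-x_s$ to length $3$, which can only decrease the left side. ∎

The next lemma is the main estimate. A perturbation may change individual clock increments erratically, but these changes cancel when summed against weights of small variation.

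**Lemma 3.2 (Clock sensitivity).** *Let $x^\lambda=x+\lambda\delta$ have clock $S^\lambda$, and let a dot denote $d/d\lambda$. The following holds for almost every $\lambda$. Let $J_1,J_2,\dots$ be disjoint intervals of $\{2,\dots,m\}$, and let $\psi_t$ be vectors in a Euclidean space. Suppose that within each $J_n$:*

- *$|S^\lambda_t-S^\lambda_s|\le B$ and $|\psi_t|\le D$ for all $s,t$;*
- *$\sum_k|\psi_{t_{k+1}}-\psi_{t_k}|^2\le V^2$ for every increasing sequence $(t_k)$.*

*Then*
$$
\Big(\sum_n\Big|\sum_{t\in J_n}\dot\omega_t\psi_t\Big|^2\Big)^{1/2}\le\big(2D+V+2D\sqrt B\big)\|\delta\|.
$$

The proof is in Appendix A.

**The Warp-Invariant Kernel.** We define $K_1$ in four steps. The kernel $K_\sigma$ applies $K_1$ to $x/\sigma$ and multiplies the result by $\sigma$.

1. *Cut.* Independently for each $t\ge2$, cut between $t-1$ and $t$ with probability $\sin^2(\min\{\pi|x_t-x_{t-1}|,\pi/2\})$. Every step inside a resulting piece is shorter than $1/2$. Apply steps 2 and 3 independently to each piece, reindexed as $x_1,\dots,x_m$ and given its own clock.
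2. *Re-time.* Put $\Gamma(s)=x_1$ for $s\le0$, and $\Gamma(s)=x_t$ for $S_{t-1}<s\le S_t$. For $0\le s\le S_m$, let $Y(s)=4\int_{s-1/4}^s\Gamma(u)\,du$.
3. *Sample.* Let $s_0=0$. Draw independent gaps $s_n-s_{n-1}$ with density $6\sin^2(3\pi u)$ on $[2/3,1]$. For each $n\ge0$ with $s_n\le S_m$, emit $Y(s_n)+\eta_n$, with independent $\eta_n\sim\mathcal N(0,I_C)$.
4. *Restore the length.* Concatenate the emissions of all pieces as $z_1,\dots,z_N$. Return the series whose $t$-th entry is $z_{\lceil tN/T\rceil}$.

By Lemma 3.1, a piece of length $m$ has $S_m\le(m-1)/2$. It therefore emits between $1$ and $m$ points, and $1\le N\le T$.

Let $K^\circ_\sigma(x)$ denote the law of the list $(z_1,\dots,z_N)$ at scale $\sigma$. It is defined for inputs of every length. It is *unchanged when an entry of $x$ is repeated*: the new step is never cut, no play moves during it, and so $\Gamma$ and the final clock value stay the same.

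**DTW-Certificate.** For probability laws $P,Q$, let $\rho(P,Q)=\int\sqrt{dP\,dQ}$ and $\angle(P,Q)=\arccos\rho(P,Q)$. This is the angle between the square roots of the densities in $L^2$. It is a metric, and it cannot increase under post-processing.

**Lemma 3.3.** *For any two series of a common length, $\angle(K^\circ_\sigma(x),K^\circ_\sigma(x'))\le50\|x-x'\|/\sigma$.*

*Proof sketch.* The two clocks may drift far apart over a long series. We cancel the drift by shifting each sampling time by an amount determined by the preceding one. Lemma 3.2 with constant weights bounds the cost of these shifts. Lemma 3.2 with the signal itself as weights bounds the remaining change in the Gaussian means. Appendix B contains the complete proof.

**Theorem 3.4 (Input-Independent DTW Certification).** *Let $T,C\ge1$ and $\sigma>0$. The kernel $K_\sigma$ has noise level*
$$
\nu(K_\sigma)\le\sigma\sqrt{2+18/C}.
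$$
*Let $f$ be any score smoothed by $K_\sigma$, and suppose that (H) holds at $x$. Then $d(x')=d(x)$ for all $x'$ with $\mathrm{DTW}(x,x')\le e$, where*
$$
e=\frac{\sigma}{100}\,\big|\arcsin(2q-1)-\arcsin(2p-1)\big|.
$$
*In particular, the same radius is valid for $\mathrm{DTW}_w$ for every window $w$.*

*Proof.* By scaling, take $\sigma=1$.

*Certificate.* List the entries of $x$ and $x'$ along an optimal warping path. This produces series $\tilde x,\tilde x'$ of a common length, obtained by repeating entries, with $\|\tilde x-\tilde x'\|=\mathrm{DTW}(x,x')$. Invariance and Lemma 3.3 give
$$
\angle(K^\circ_1(x),K^\circ_1(x'))=\angle(K^\circ_1(\tilde x),K^\circ_1(\tilde x'))\le50e .
$$
Write $F_x(u)=\mathbb P[f(Z_x)\le u]$ and $A(a)=\arcsin(2a-1)$. The angle between Bernoulli laws with parameters $a$ and $b$ is $|A(a)-A(b)|/2$. Step 4 and the test $f\le u$ are post-processing, so for every $u$,
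$$
|A(F_x(u))-A(F_{x'}(u))|\le100e=|A(q)-A(p)|.
$$
If $d(x)=1$, then $F_x(u)\le\underline p$ implies $F_{x'}(u)\le p$. Hence $h_p(x')\ge h_{\underline p}(x)>\gamma$. If $d(x)=0$, then $F_{x'}(u)\le p$ implies $F_x(u)\le\overline p$. Hence $h_p(x')\le h_{\overline p}(x)\le\gamma$.

*Noise level.* Condition on the cuts and the gaps. Within a piece, assign to emission $n$ the indices $I_n=\{t:s_n\le S_t<s_{n+1}\}$. Clock increments are below $1/2$ and gaps are at least $2/3$. So these sets partition the piece into nonempty consecutive intervals.

The point $Y(s_n)$ is a convex combination of entries $x_i$ with $s_n-\frac14<S_i<s_n+\frac12$. For such $i$ and for $t\in I_n$, we have $|S_t-S_i|<\frac54<\frac97$. Lemma 3.1 then gives $|x_t-x_i|\le3$. Therefore $|x_t-Y(s_n)|\le3$ and
$$
\mathbb E|x_t-Y(s_n)-\eta_n|^2\le9+C .
$$
Align each $I_n$ with the copies of emission $n$ in $Z_x$. This gives a warping path with at most $2T$ pairs that does not depend on the $\eta_n$. Thus $\mathbb E\,\mathrm{DTW}(x,Z_x)^2\le2T(9+C)$. ∎

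To compare with (1), take $p=1/2$ and express the same margin through $r$. Then
$$
e=\frac{\sigma}{100}\arcsin\big(2\Phi(r/\sigma)-1\big).
$$
Since $\arcsin u\ge u$ on $[0,1]$ and $\Phi$ is concave on $[0,\infty)$, we get $e\ge r/260$ whenever $r\le2.5\sigma$, *whatever the values of $R$ and $M$*. This range contains every margin obtainable with the 1,000 samples and failure probability $10^{-3}$ used in [1].

**Optimality.** Let $p=1/2$ and $\tau=|2q-1|$. Theorem 3.4 gives $e\ge\tau\,\nu(K_\sigma)/450$. For $\tau$ bounded away from $1$, this is best possible up to a constant factor.

**Theorem 3.5.** *Let $K$ be any kernel, $0<\tau<1$, $p=1/2$ and $\underline p=(1-\tau)/2$. Suppose that for all $f$, $\gamma$ and $x$, the condition $h_{\underline p}(x)>\gamma$ implies $d(x')=1$ whenever $\mathrm{DTW}(x,x')\le e$. Then*
$$
e\le\frac{8\tau\,\nu(K)}{\sqrt{1-\tau}} .
$$
*The same bound holds if the certificate is required only for $\mathrm{DTW}_w$, or only for $\ell_2$.*

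The proof is in Appendix C. In this trade-off, robustness to all time warps costs only a constant factor more than robustness in $\ell_2$.

**The Optimal Radius for Gaussian Smoothing.** If the detector of [1] is kept unchanged, the best possible conclusion is the following.

**Proposition 3.6.** *Let $T\ge2$, $w\ge1$ and $g=\min_t|x_{t+1}-x_t|$. Put*
$$
e^*=\inf\{\mathrm{DTW}_w(x,x'):\|x-x'\|>r\}.
$$

1. *For the Gaussian kernel, (H) implies $d(x')=d(x)$ whenever $\mathrm{DTW}_w(x,x')<e^*$. Every larger radius fails for some affine score satisfying (H).*
2. *$\max\{r-R,\ \min\{r,g/\sqrt2\}\}\le e^*\le r$.*
3. *If $2r^2<\sum_t|x_{t+1}-x_t|^2$, then $e^*\le g$.*

The proof is in Appendix D. By part 2, $e^*$ is positive whenever consecutive entries differ, even if $r\le R$. By part 3, a single short step caps every Gaussian certificate based on (H) for a fluctuating input. Theorem 3.4 has no such cap.

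### 3.3 Certified Defense Implementation

**Sampling from $K_\sigma$.** Fix $\theta$. By induction, $c\mapsto y_{t-1}$ is piecewise linear and $1$-Lipschitz. Hence the widths that move at time $t$ form an initial interval of $(0,1)$, on which the function is replaced by $\xi_t-c$ or by $\xi_t+c$. Each step adds at most one breakpoint, so a stack of breakpoints evaluates all the integrals in $O(T)$ operations. Including the projections, one sample costs $O(TC|\Theta|)=O(TC^3)$ arithmetic operations.

**Checking (H).** The order-statistic confidence bounds of [4] require only independent samples of the score. They apply unchanged, and $f$ is used as a black box.

**Computing $e^*$.** A path in the band matches each $x'_j$ to an interval $I_j=[a_j,b_j]\subseteq[j-w,j+w]$. The constraints are $a_1=1$, $b_T=T$ and $a_{j+1}\in\{b_j,b_j+1\}$. Let $\bar x_I$ be the mean of $x$ on $I$, and let $v_I=\sum_{i\in I}|x_i-\bar x_I|^2$. Matching $x'_j$ to $I$ costs $v_I+|I|\,|x'_j-\bar x_I|^2$. At cost at most $\beta$, where $\beta\ge v_I$, the largest value of $|x'_j-x_j|^2$ is therefore
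$$
G(j,I,\beta)=\Big(|\bar x_I-x_j|+\sqrt{(\beta-v_I)/|I|}\Big)^2 .
$$
Fix a trial radius $e$ and an integer $k\ge1$. Let $G^*$ be the maximum of $\sum_jG(j,I_j,\beta_j)$ over paths and over budgets $\beta_j\ge v_{I_j}$ that are multiples of $e^2/(kT)$, with at most $(k+1)T$ units in total. After tabulating $|\bar x_I-x_j|$ and $v_I$, dynamic programming on $(j,b_j,\text{units used})$ finds $G^*$ in $O(k^2T^3w^2)$ operations.

Rounding costs upward shows that $\mathrm{DTW}_w(x,x')\le e$ implies $\|x-x'\|^2\le G^*$. So $G^*\le r^2$ certifies the radius $e$. If $G^*>r^2$, the maximizer shows that $e^*\le e\sqrt{1+1/k}$. Bisection thus certifies at least $e^*/\sqrt{1+1/k}$, up to any chosen additive tolerance.

## 4 Examples

**The closed form (1) can be too large.** Let $C=1$, $w=4$, $r=\sqrt{24}$, and
$$
x=(0,0,0,0,0,1,1,1,1,1),\qquad x'=(0,\tfrac52,\tfrac52,\tfrac52,\tfrac52,1,1,1,1,1).
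$$
Here $R^2=8$ and $M=1$, so $e_{\mathrm{env}}=\sqrt{17}-1>3$. Match $x_1,\dots,x_5$ to $x'_1$, match $x_6$ to $x'_2,\dots,x'_6$, and continue diagonally. This shows $\mathrm{DTW}_4(x,x')\le3$, while $\|x-x'\|=5>r$. Hence $e^*\le3$, and by Proposition 3.6 an affine score violates the radius (1).

The proof in [1] places all of the excess over the envelope at one time step, but spreading it out moves the series farther. The envelope argument does give the valid radius $(r-R)_+$, with a strict inequality in the certificate.

**No choice of Gaussian scale replaces Theorem 3.4.** Let $T\ge4$. Let the anomaly $x$ equal $(0,0,1,0,1,0,\dots)$ in every channel, and let the benign input $\bar x$ be constantly $1/2$. A Gaussian-smoothed detector that classifies both correctly has $r<\|x-\bar x\|=\sqrt{TC}/2$ at $x$. Then $2r^2<(T-2)C$ and $g=0$. So $e^*=0$ for every score and every noise scale.

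Now use $K_\sigma$ with $\sigma\le2$, the score $f(z)=\max_t|z_t-z_1|$, and $\gamma=0$. The input $\bar x$ emits one point, so its score is $0$. Every nonzero step of $x$ is cut, so its score is positive almost surely. With $p=1/2$, Theorem 3.4 certifies both inputs at every radius below $\pi\sigma/200$, for all $T\ge4$ and all $C$.

## 5 Conclusion and Limitations

Warp-invariant smoothing gives a DTW radius that depends only on the noise scale and the percentile margin. At a fixed margin, its ratio of radius to noise is optimal up to a constant.

The constant $100$ is large, so on short or nearly flat windows the Gaussian radius $e^*$ can be much better. The new radius also stays bounded as $q$ tends to $0$ or $1$, and we do not claim optimality in that limit. The kernel defines a different smoothed detector from that of [1], and it discards durations. Its noise is small in unconstrained DTW but need not be small in $\ell_2$ or $\mathrm{DTW}_w$, so a base detector that relies on absolute timing may lose accuracy. We have run no experiments, and the margins attainable on benchmarks remain to be measured.

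## References

[1] S. Liu, T. Alpcan, C. Leckie, S. Erfani. Fortifying time series: DTW-certified robust anomaly detection. NeurIPS 2025; arXiv:2605.07690.

[2] T. Belkhouja, Y. Yan, J. R. Doppa. Dynamic time warping based adversarial framework for time-series domain. IEEE TPAMI, 2022.

[3] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML 2019.

[4] P. Chiang et al. Detection as regression: Certified object detection by median smoothing. NeurIPS 2020.

[5] K. Dvijotham et al. A framework for robustness certification of smoothed classifiers using f-divergences. ICLR 2020.

[6] T. Yoon et al. Robust probabilistic time series forecasting. AISTATS 2022; arXiv:2202.11910.

[7] N. Franco et al. Guaranteeing robustness against real-world perturbations in time series classification using conformalized randomized smoothing. UAI 2024.

[8] Z. Huang et al. RS-Del: Edit distance robustness certificates for sequence classifiers via randomized deletion. NeurIPS 2023; arXiv:2302.01757.

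[9] E. Keogh, C. A. Ratanamahatana. Exact indexing of dynamic time warping. Knowledge and Information Systems, 2005.

[10] V. Braverman, M. Charikar, W. Kuszmaul, D. P. Woodruff, L. F. Yang. The one-way communication complexity of dynamic time warping distance. arXiv:1903.03520.

[11] A. Driemel, F. Silvestri. Locality-sensitive hashing of curves. SoCG 2017; arXiv:1703.04040.

[12] M. A. Krasnosel'skii, A. V. Pokrovskii. *Systems with Hysteresis.* Springer, 1989.

[13] R. Łochowski, R. Ghomrasni. The play operator, the truncated variation and the generalisation of the Jordan decomposition. arXiv:1311.6405.

[14] P. Gaucher. Saturated directed spaces and generalized clocks. arXiv:2609.35353.

[15] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. Journal of Algorithms, 1986.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

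## Appendix A. Proof of Lemma 3.2

Each $y_t$ is continuous and piecewise affine in $(\lambda,c)$, with finitely many pieces. So for almost every $\lambda$, and then for all $\theta$ and almost every $c$, the signs of the increments $y_t-y_{t-1}$ are locally constant in $\lambda$. Fix such a $\lambda$. Difference quotients are bounded, so we may differentiate under $\mathbb E_\theta\int dc$. Put $\zeta_t=\langle\theta,\delta_t\rangle$. By (2), $\mathbb E_\theta\zeta_t^2=|\delta_t|^2$.

**Summation by parts.** Fix $\theta$ and $c$. Let $t_1<t_2<\cdots$ be the times at which the play moves, let $\varepsilon_k\in\{\pm1\}$ be the directions of the moves, and put $t_0=1$. Then $y_{t_0}=\xi_1$, and $y_{t_k}=\xi_{t_k}-\varepsilon_kc$ for $k\ge1$. Hence $|y_t-y_{t-1}|$ has derivative $\varepsilon_k(\zeta_{t_k}-\zeta_{t_{k-1}})$ at $t=t_k$, and derivative zero at all other times.

An interval $J_n$ without moves contributes nothing. If its moves are $t_a,\dots,t_b$, it contributes
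$$
\sum_{k=a}^b\varepsilon_k(\zeta_{t_k}-\zeta_{t_{k-1}})\psi_{t_k}=E_n+E'_n+E''_n,
$$
where
$$
\begin{aligned}
E_n&=\varepsilon_b\zeta_{t_b}\psi_{t_b}-\varepsilon_a\zeta_{t_{a-1}}\psi_{t_a},\\
E'_n&=\sum_{k=a}^{b-1}\varepsilon_{k+1}\zeta_{t_k}(\psi_{t_k}-\psi_{t_{k+1}}),\\
E''_n&=\sum_{k=a}^{b-1}(\varepsilon_k-\varepsilon_{k+1})\zeta_{t_k}\psi_{t_k}.
\end{aligned}
$$
The indices $t_b$ are distinct for different $n$, and so are the indices $t_{a-1}$. Thus $(\sum_n|E_n|^2)^{1/2}\le2D\|\zeta\|$. Cauchy–Schwarz within each interval gives $(\sum_n|E'_n|^2)^{1/2}\le V\|\zeta\|$. By Minkowski's inequality and $\mathbb E_\theta\|\zeta\|\le\|\delta\|$, these two terms contribute at most $(2D+V)\|\delta\|$ after averaging.

**Reversals.** Fix $n$ and $\theta$, and write $y^c$ for the play of width $c$. Call $t_k$ a *reversal* if $a\le k<b$ and $\varepsilon_k\ne\varepsilon_{k+1}$. Only reversals contribute to $E''_n$. Let $N(c)$ be their number, and put
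$$
\Lambda(c)=\sum_{t\in J_n,\ t>\min J_n}|y^c_t-y^c_{t-1}|.
$$
By hypothesis, $\mathbb E_\theta\int_0^1\Lambda\le B$. We claim that
$$
\Lambda(c')\ge\Lambda(c)+2(c-c')N(c)\qquad(0<c'<c).\tag{3}
$$
This is trivial if $y^c$ has no move in $J_n$, so assume it has one. The median is $1$-Lipschitz in the maximum norm, so induction gives $|y^{c'}_t-y^c_t|\le c-c'$. At a move of $y^c$, this bound and $|y^{c'}_t-\xi_t|\le c'$ force
$$
y^{c'}_{t_k}=y^c_{t_k}+\varepsilon_k(c-c').
$$
Consequently,
$$
|y^{c'}_{t_{k+1}}-y^{c'}_{t_k}|=|y^c_{t_{k+1}}-y^c_{t_k}|+(1-\varepsilon_k\varepsilon_{k+1})(c-c').
$$
The same two facts show that from $\min J_n$ to $t_a$, the play $y^{c'}$ moves at least as far as $y^c$. Summing proves (3).

The function $\Lambda$ is Lipschitz, so (3) gives $2N(c)\le-\Lambda'(c)$ almost everywhere. For $t\in J_n$, let $Q_t$ be the set of widths for which $t$ is a reversal, and let $\mu_t$ be its Lebesgue measure. Among sets of that measure, $(0,\mu_t)$ minimizes $\int2c\,dc$. Therefore
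$$
\sum_{t\in J_n}\mu_t^2\le\sum_{t\in J_n}\int_{Q_t}2c\,dc=\int_0^12cN(c)\,dc\le-\int_0^1c\Lambda'(c)\,dc\le\int_0^1\Lambda(c)\,dc .
$$
Cauchy–Schwarz over $(\theta,t)$ now gives
$$
\Big|\mathbb E_\theta\int_0^1E''_n\,dc\Big|\le2D\,\mathbb E_\theta\sum_{t\in J_n}|\zeta_t|\mu_t\le2D\sqrt B\Big(\sum_{t\in J_n}|\delta_t|^2\Big)^{1/2}.
$$
The $\ell_2$ norm of these bounds over $n$ is at most $2D\sqrt B\|\delta\|$. Adding the three contributions proves the lemma. ∎

## Appendix B. Proof of Lemma 3.3

We use a standard chain rule. Suppose that two experiments proceed in finitely many steps. Let $1-a_k$ be the affinity of their conditional laws at step $k$, given a common history. If $\sum_ka_k\le a$ along every history possible in the first experiment, then the joint laws have affinity at least $1-a$.

To see this, run the process whose transition densities are the geometric means of the two conditional densities, and kill it with the missing probability $a_k$. Its survival probability is the joint affinity. Its killing probability is the expected sum of the $a_k$ encountered. This sum is at most $a$, because each partial history reached extends to a history of the first experiment.

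Take $\sigma=1$ and $\delta=x'-x$. Steps 1–4 concern one piece of length $m$. There we assume that all steps of $x$ and $x'$ are shorter than $1/2$, and that $\|\delta\|\le1/(200m)$.

For $\lambda\in[0,1]$, the steps of $x^\lambda=x+\lambda\delta$ are also shorter than $1/2$. Passing from $x$ to $x^\lambda$ changes each play value by at most $\max_t|\langle\theta,\delta_t\rangle|$. Hence, with $S=S^0$,
$$
|S^\lambda_t-S_t|\le2m\|\delta\|\le0.01.\tag{4}
$$

**Step 1: Matching the sampling times.** It suffices to draw $s_1,\dots,s_m$, since $s_m>S_m$. Put $j_0=1$, and for $n\ge1$ put
$$
j_n=\max\big(\{1\}\cup\{t:S_t\le s_{n-1}+\tfrac{25}{24}\}\big),\qquad J_n=\{j_{n-1}+1,\dots,j_n\}.
$$
Define
$$
s^\lambda_n=s_n+S^\lambda_{j_n}-S_{j_n}.
$$
The index $j_n$ depends only on $s_{n-1}$, so $(s_n)\mapsto(s^1_n)$ is a bijection that can be inverted recursively.

We record the experiment for $x$ as the times $(s_n)$, followed by the emitted list. In the experiment for $x'$, we call the actual sampling times $(s^1_n)$, and we record their preimage $(s_n)$, followed by the emitted list. Given the past, the law of $s_n-s_{n-1}$ in the second experiment is the gap law translated by $-u_n$, where
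$$
u_n=(S^1_{j_n}-S_{j_n})-(S^1_{j_{n-1}}-S_{j_{n-1}}).
$$

Now fix any history with all gaps $s_n-s_{n-1}$ in $[2/3,1]$. The intervals $J_n$ are disjoint, and $S$ varies by at most $25/24$ on each. By (4), $S^\lambda$ varies by at most $B=1.1$ on each.

The same indices are emitted for every $\lambda$:
$$
s^\lambda_n\le S^\lambda_m\iff s_n\le S_m.\tag{5}
$$
For $n=0$, both sides hold. If $j_n=m$, then $S^\lambda_m-s^\lambda_n=S_m-s_n$. In the remaining case, $S_m-s_n>1/24$. By (4) this difference changes by at most $0.02$, so both sides hold.

**Step 2: The gaps.** We have $u_n=\int_0^1\sum_{t\in J_n}\dot\omega_t\,d\lambda$. Lemma 3.2 with $\psi_t=1$, $D=1$ and $V=0$, together with Minkowski's inequality, gives
$$
\Big(\sum_nu_n^2\Big)^{1/2}\le(2+2\sqrt{1.1})\|\delta\|\le4.1\|\delta\|.\tag{6}
$$

**Step 3: The Gaussian means.** Let $H(u)=\operatorname{median}(0,4u,1)$. The averaged curve of $x^\lambda$ is
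$$
Y^\lambda(s)=x^\lambda_1+\sum_{t<m}(x^\lambda_{t+1}-x^\lambda_t)H(s-S^\lambda_t).
$$
For an emitted index $n$, let $W_n=\{t<m:0<s^\lambda_n-S^\lambda_t<1/4\}$. For $t\notin W_n$, the Lipschitz function $\lambda\mapsto H(s^\lambda_n-S^\lambda_t)$ is at an extreme value, so its derivative is zero wherever it exists. Thus, for almost every $\lambda$, we have $\frac{d}{d\lambda}Y^\lambda(s^\lambda_n)=U_n+U'_n$, where
$$
\begin{aligned}
U_n&=\delta_1+\sum_{t<m}(\delta_{t+1}-\delta_t)H(s^\lambda_n-S^\lambda_t),\\
U'_n&=4\sum_{t\in W_n}(x^\lambda_{t+1}-x^\lambda_t)(\dot S_{j_n}-\dot S_t).
\end{aligned}
$$

The vector $U_n$ is a convex combination of the $\delta_t$. The weight of $\delta_t$ is four times the length of the intersection of the window $(s^\lambda_n-\frac14,s^\lambda_n]$ with the cell $(S^\lambda_{t-1},S^\lambda_t]$. For $t=1$, the cell is $(-\frac14,0]$. The windows are disjoint by (4), and each cell has length at most $1/2$. So the weights of a given $\delta_t$ sum to at most $2$ over $n$. Jensen's inequality gives $\sum_n|U_n|^2\le2\|\delta\|^2$.

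For $U'_n$, note that $W_0$ is empty. We show that $W_n\subseteq J_n$ for $n\ge1$. By (4), each $t\in W_n$ satisfies
$$
s_n-0.27<S_t<s_n+0.02 .
$$
The upper bound is below $s_{n-1}+\frac{25}{24}$, so $t\le j_n$. For $n=1$, the lower bound is positive, so $t>j_0$. For $n\ge2$, it is at least $s_{n-2}+\frac43-0.27>s_{n-2}+\frac{25}{24}$, so $t>j_{n-1}$.

We may therefore substitute $\dot S_{j_n}-\dot S_t=\sum_{t<i\le j_n}\dot\omega_i$ and exchange the sums:
$$
U'_n=4\sum_{i\in J_n}\dot\omega_i\psi_i,\qquad\psi_i=\sum_{t\in W_n,\ t<i}(x^\lambda_{t+1}-x^\lambda_t).
$$
If $W_n$ is empty, these weights vanish. Otherwise $W_n$ is an interval $\{a,\dots,b\}$, and
$$
\psi_i=x^\lambda_{\operatorname{median}(a,i,b+1)}-x^\lambda_a .
$$
The median index lies in $J_n$ and is nondecreasing in $i$. Since $1.1<9/7$, Lemma 3.1 gives $|x^\lambda_t-x^\lambda_s|^2\le7|S^\lambda_t-S^\lambda_s|$ for $s,t\in J_n$. These bounds telescope, so Lemma 3.2 applies with $D=V=\sqrt{7.7}$.

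Let $v_n=Y^1(s^1_n)-Y^0(s_n)$ for emitted $n$. Integrating over $\lambda$ gives
$$
\Big(\sum_n|v_n|^2\Big)^{1/2}\le\Big(\sqrt2+4\sqrt{7.7}\,\big(3+2\sqrt{1.1}\big)\Big)\|\delta\|\le59\|\delta\|.\tag{7}
$$

**Step 4: The affinity of one piece.** Let $\chi$ be the square root of the gap density, extended by zero. It is absolutely continuous, and $\int\chi'^2=9\pi^2$. A translation by $u$ therefore has affinity
$$
1-\tfrac12\|\chi-\chi(\cdot+u)\|_{L^2}^2\ge1-\tfrac92\pi^2u^2 .
$$
By (5), the two emitted lists have the same length given $(s_n)$. They are Gaussian with identity covariance, so their affinity is $\exp(-\sum_n|v_n|^2/8)\ge1-\sum_n|v_n|^2/8$. By the chain rule, (6) and (7), the two experiments satisfy
$$
1-\rho\le\Big(\tfrac92\pi^2(4.1)^2+\tfrac{59^2}{8}\Big)\|\delta\|^2\le1200\|\delta\|^2.\tag{8}
$$
Forgetting the sampling times can only increase the affinity.

**Step 5: The cuts.** Now let $x,x'$ be arbitrary series of length $m$ with $\|\delta\|\le1/(200m)$. The two cut indicators at $t$ have parameters $\sin^2\beta$ and $\sin^2\beta'$, with $|\beta-\beta'|\le\pi|\delta_t-\delta_{t-1}|$. Their affinity is $\cos(\beta-\beta')$. So the cut patterns have affinity at least
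$$
1-\frac{\pi^2}{2}\sum_t|\delta_t-\delta_{t-1}|^2\ge1-20\|\delta\|^2 .
$$
The joint affinity of pattern and emissions is a sum over patterns. Each term is the geometric mean of the two pattern probabilities, multiplied by the affinities of the pieces. Only patterns possible for both inputs contribute, and (8) applies to each of their pieces. The pieces are disjoint, so the product of their affinities is at least $1-1200\|\delta\|^2$. After forgetting the pattern,
$$
1-\rho(K^\circ_1(x),K^\circ_1(x'))\le1250\|\delta\|^2 .
$$
Equivalently, the angle is at most $2\arcsin(25\|\delta\|)$.

**Step 6: Arbitrary perturbations.** Divide the segment from $x$ to $x'$ into $k$ equal parts. For large $k$, Step 5 applies to each part. The triangle inequality bounds the angle by $2k\arcsin(25\|\delta\|/k)$, which tends to $50\|\delta\|$. ∎

## Appendix C. Proof of Theorem 3.5

**From a certificate to total variation.** Let $\|x-x'\|\le e$, and let $P,P'$ be the laws of $Z_x,Z_{x'}$. We claim that their total variation distance is at most $\tau$. Suppose instead that $P(E)-P'(E)>\tau$ for some event $E$. Since $P(E)>\tau$, the function
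$$
\varphi=\tfrac12\big(1+\tau+\mathbb 1_E-P(E)\big)
$$
takes values in $[0,1]$. Its mean is $(1+\tau)/2$ under $P$ and less than $1/2$ under $P'$. Let $f(z)$ be Bernoulli with parameter $\varphi(z)$, and let $\gamma=1/2$. Then $h_{\underline p}(x)=1$ and $h_p(x')=0$, contradicting the hypothesis.

By the triangle inequality, inputs within $\ell_2$ distance $ke$ have output laws within total variation $k\tau$, for every integer $k\ge1$.

**From total variation to noise.** We use Assouad's hypercube method [16]. Put $h=ke$. For $v\in\{0,1\}^{T\times C}$, let $x^v_{t,i}=tL+hv_{t,i}$, where $L>h$ and $(L-h)^2/2\ge h^2TC$. Let $\hat Z$ be the projection of a series $Z$ onto the box $\prod_{t,i}[tL,tL+h]$.

A non-diagonal path matches some entry of $Z$ to two consecutive entries of $x^v$. Its squared cost is then at least $(L-h)^2/2$. Therefore
$$
\mathrm{DTW}(x^v,Z)^2\ge\min\{\|x^v-Z\|^2,\ h^2TC\}\ge\|x^v-\hat Z\|^2 .
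$$
Fix a coordinate, and pair the vertices that differ only there. The two output laws of a pair have common mass at least $1-k\tau$. Also $u^2+(u-h)^2\ge h^2/2$ for all real $u$. Hence the mean squared error of $\hat Z$ in that coordinate, averaged over $v$, is at least $h^2(1-k\tau)/4$. Summing over the coordinates gives
$$
\nu(K)^2\ge\tfrac14k^2e^2(1-k\tau).
$$
If $\tau\le2/3$, take $k=\lfloor2/(3\tau)\rfloor$. Then $k\tau\in[1/3,2/3]$, so $(k\tau)^2(1-k\tau)\ge2/27$ and $e\le\sqrt{54}\,\tau\nu(K)$. If $\tau>2/3$, take $k=1$. Then $e\le2\nu(K)/\sqrt{1-\tau}\le3\tau\nu(K)/\sqrt{1-\tau}$. Both cases give the stated bound. ∎

## Appendix D. Proof of Proposition 3.6

**Part 1.** If $\mathrm{DTW}_w(x,x')<e^*$, then $\|x-x'\|\le r$, and the $\ell_2$ certificate applies.

For sharpness we use the half-space argument of [3]. Given $e>e^*$, choose $x'$ with $\mathrm{DTW}_w(x,x')<e$ and $\|x-x'\|>r$. Let $u=(x'-x)/\|x'-x\|$ and $f(z)=\pm\langle u,z\rangle+b$. For every percentile $a$, we have $h_a(z)=f(z)+\sigma\Phi^{-1}(a)$. Hence $|h_q(x)-h_p(x)|=r$, while $|h_p(x')-h_p(x)|>r$. Choose the sign so that these two differences have the same direction. Then choose $b$ so that $\gamma$ lies strictly between $h_q(x)$ and $h_p(x')$. Now (H) holds and $d(x')\ne d(x)$.

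**Part 2.** The diagonal path gives $e^*\le r$. Next, take an optimal path in the band and choose a partner $i(j)$ for each $j$. Then
$$
\|x-x'\|\le\Big(\sum_j|x_j-x_{i(j)}|^2\Big)^{1/2}+\Big(\sum_j|x_{i(j)}-x'_j|^2\Big)^{1/2}\le R+\mathrm{DTW}_w(x,x').
$$
Thus $e^*\ge r-R$. Finally, a non-diagonal path matches some $x'_j$ to two consecutive entries of $x$, at squared cost at least $g^2/2$. Thus $e^*\ge\min\{r,g/\sqrt2\}$.

**Part 3.** Choose $i$ with $|x_{i+1}-x_i|=g$. Form $x'$ by deleting $x_i$ and repeating the last entry. Form $x''$ by deleting $x_{i+1}$ and repeating the first entry. In each case, match every retained entry to its copies, and match the deleted entry to the copy of its neighbor at distance $g$. These paths lie in the band of width $1$ and have cost $g$. Moreover,
$$
\|x-x'\|^2=\sum_{t\ge i}|x_{t+1}-x_t|^2,\qquad\|x-x''\|^2=\sum_{t\le i}|x_{t+1}-x_t|^2 .
$$
The two sums together exceed $2r^2$, so one of them exceeds $r^2$. Hence $e^*\le g$. ∎
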